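# Learning from Multiple Sources without Knowing Which Ones Help

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client with little data can learn a complex model by pooling its sample with those of similar clients. Classical guarantees assume that the similarities are known. We determine the price of not knowing them. With $p$ clients, $n$ examples per client and a hypothesis class of dimension $d$, the known upper bounds on this price are about $\sqrt{\min\{d,p\}/n}$. We show that $\sqrt{(\log p)/n}$ suffices, for all clients at once and for arbitrary distributions. Our algorithm builds on hypothesis-based clustering. Matching lower bounds give the minimax rate, up to absolute constants, for every binary class of finite VC dimension.

## 1 Introduction

Consider a speech recognizer with a million users, each of whom has supplied a few hundred utterances. A speaker with an uncommon accent is served poorly by a global model and has too little data for a local one. A few thousand other users may share the accent, and together they have enough data. The difficulty is to find them, since comparing two users accurately seems to require more data than either one has.

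Crammer, Kearns and Wortman (2008) and Ben-David et al. (2010) showed how to combine sources when their distances to the target are given. Later methods estimate the distances or validate the weights, at a cost polynomial in the dimension or the number of sources (Konstantinov and Lampert, 2019; Mansour et al., 2021). Hanneke and Kpotufe (2022) proved that some cost is unavoidable. Their lower bound, however, does not grow with the dimension. This leaves open whether a client with $n\ll d$ examples can do nearly as well as an oracle that knows whose data to use.

We show that it can. We start from the *hypothesis-based clustering* of Mansour, Mohri, Ro and Suresh (2020), which groups clients by the hypothesis that serves them best and never estimates a distance. In their analysis, a cluster pays for the dimension once, and each client pays a logarithmic term for its membership. Their bound concerns the average over all clients. We obtain a bound for every group of clients, and from it a bound for each individual. Appendix A discusses related work and the other ideas that we borrow.

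## 2 Preliminaries

### 2.1 Notation

Client $k\in[p]$ holds $m_k$ i.i.d. examples from a distribution $\mathcal D_k$, independently of the other clients. For convenience, each $m_k$ is a positive multiple of three. The *mass* of a set $S$ of clients is $m(S)=\sum_{k\in S}m_k$, and $m=m([p])$.

The loss $\ell$ takes values in $[0,1]$. The functions $(x,y)\mapsto\ell(h(x),y)$, for $h\in\mathcal H$, form a class of pseudo-dimension $d\ge1$. For the binary zero-one loss, $d$ is the VC dimension of $\mathcal H$. We make the usual measurability assumptions.

Let $\mathcal L_k(h)$ be the expected loss under $\mathcal D_k$, and assume that it has a minimizer $h_k^*\in\mathcal H$. The excess risk and the label-discrepancy are
$$\mathcal E_k(h)=\mathcal L_k(h)-\mathcal L_k(h_k^*),\qquad \operatorname{disc}(j,k)=\sup_{h\in\mathcal H}|\mathcal L_j(h)-\mathcal L_k(h)|.$$
We fix $\delta\in(0,1)$ and write $\Lambda=\ln(ep/\delta)$. The letter $C$ denotes absolute constants.

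We use one standard fact, which follows from symmetrization, chaining with the packing bound of Haussler (1995), and McDiarmid's inequality. There is an absolute constant $c_0\ge1$ such that, for $N$ independent examples, not necessarily identically distributed, and any $u>0$, with probability at least $1-e^{-u}$,
$$\sup_{h\in\mathcal H}\Big|\frac1N\sum_{a=1}^N\big(\ell(h(x_a),y_a)-\mathbb E\,\ell(h(x_a),y_a)\big)\Big|\le c_0\sqrt{\frac{d+u}{N}}.\tag{1}$$

### 2.2 Oracle model

An oracle that knows the discrepancies can minimize a weighted empirical risk, giving weight $\alpha_j$ to client $j$. At constant confidence, the usual analysis bounds its excess risk on client $k$ by $O(B_k)$, where
$$B_k=\min_{\alpha}\Big\{\sum_j\alpha_j\operatorname{disc}(j,k)+\sqrt{d\sum_j\alpha_j^2/m_j}\Big\}\tag{2}$$
and $\alpha$ ranges over probability vectors. The local model, the global model, cluster models and data interpolations between them are all particular choices of $\alpha$.

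### 2.3 Adaptive models

Suppose that $m_k=n$ for all $k$. Plugging empirical discrepancies into (2) adds an error of order $\sqrt{d/n}$, which is already the error of the local model. Choosing $\alpha$ by validation adds $\tilde O(\sqrt{p/n})$ (Mansour et al., 2021). Validating over all groups of $t$ clients adds $O(\sqrt{t\log p/n})$.

None of the resulting bounds falls below the order $d^{1/4}/\sqrt n$, even if client $k$ has a great many exact copies among the other clients. All of them therefore require $n$ to grow with $d$.

## 3 Our contributions

We give an algorithm, HypOffer, that receives no information about how the clients are related, and we prove three results.

- **Every group is served.** Simultaneously for all subsets $S$ of clients, the average loss on $S$ is within $O\big(\sqrt{(d+|S|\Lambda)/m(S)}\big)$ of that of the best hypothesis for $S$.
- **Every client competes with its oracle.** With equal sample sizes, client $k$ has excess risk $O(B_k+\sqrt{\Lambda/n})$. A similar bound holds for sources that are far from the target in discrepancy but have a bounded transfer exponent.
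- **The rates are optimal.** If an unknown set of $t\le p/2$ clients lies within discrepancy $r$ of the target, the minimax excess risk has order
$$\min\Big\{1,\ \sqrt{\frac dn},\ r+\sqrt{\frac d{tn}}+\sqrt{\frac{\ln(p/t)}n}\Big\}.$$
A variant of HypOffer attains this rate without knowing $r$ or $t$.

These results are statistical. We do not claim that the algorithm runs in polynomial time.

## 4 User clustering

### 4.1 From averages to groups

Mansour et al. (2020) choose $q$ hypotheses to minimize the empirical version of $\sum_k m_k\min_{i\le q}\mathcal L_k(h_i)$. A union bound over cluster memberships gives a generalization error of $\tilde O\big(\sqrt{(dq+p\log q)/m}\big)$.

A small group can be neglected without much effect on this objective. Increasing $q$ creates another problem: many hypotheses may each overfit a few members of the group, so that the whole group appears to be well served.

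We therefore introduce hypotheses one at a time. A hypothesis is offered only when the clients that prefer it have enough data, together, to rule out overfitting on most of them. Each of these clients then checks the offer on held-out data. The clients that were overfitted refuse it and remain available for later offers.

### 4.2 Generalization bounds

Let $A=10^5c_0^2$, and let $g_1,\dots,g_p\in\mathcal H$ be the cluster models computed by the algorithm of Section 4.3.

**Theorem 1 (Appendix B.2).** *With probability at least $1-\delta/2$, for all $h\in\mathcal H$ and all $\Delta>0$,*
$$m\Big(\big\{k:\ m_k\ge A\Lambda/\Delta^2,\ \ \mathcal L_k(g_k)>\mathcal L_k(h)+\Delta\big\}\Big)\le\frac{5Ad}{\Delta^2}.$$

Learning to accuracy $\Delta$ takes on the order of $d/\Delta^2$ examples. The theorem says that the clients who would gain $\Delta$ by moving to a common hypothesis have no more data than this in total. It excludes only clients with fewer than $A\Lambda/\Delta^2$ examples, a threshold that does not depend on $d$.

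**Corollary 2 (Appendix B.3).** *On the event of Theorem 1, for all nonempty $S\subseteq[p]$ and all $h\in\mathcal H$,*
$$\sum_{k\in S}\frac{m_k}{m(S)}\big(\mathcal L_k(g_k)-\mathcal L_k(h)\big)_+\le\varepsilon(S):=C\sqrt{\frac{d+|S|\Lambda}{m(S)}}.$$

Averaging over the parts of any partition into $q$ clusters gives the rate $\sqrt{(dq+p\Lambda)/m}$. Thus one run competes with every clustering, for every $q$, and does so cluster by cluster.

### 4.3 Algorithm: HypOffer

Each client splits its sample into three equal parts, used for *search*, *checking* and *selection*. Let $\widehat{\mathcal L}_k$ be the average loss on the search part.

The algorithm works through levels $i=0,1,\dots$, with accuracies $\Delta_i=(3/4)^i$. Client $k$ is *active* at the levels $i<I_k$. For each such level it reserves two blocks of its checking part, each of size
$$v_{k,i}=\big\lfloor (m_k/24)(3/4)^{I_k-1-i}\big\rfloor.$$
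The sizes sum to at most $m_k/3$, so all blocks can be disjoint. Level $i$ has a quorum $M_i$ and a limit $R_i$ on the number of offers. Except in Theorem 4, we set
$$I_k=\#\{i\ge0:\ m_k\Delta_i^2\ge A\Lambda\},\qquad M_i=Ad/\Delta_i^2,\qquad R_i=p.$$

> **Algorithm HypOffer**
>
> **Initialize:** set every $g_k$ to a fixed hypothesis. For each level $i<\max_kI_k$:
>
> 1. Let $U$ be the set of active clients. Each $k\in U$ computes $b_k$, the average loss of $g_k$ on its first block for this level. Client $k$ *supports* $h$ if $\widehat{\mathcal L}_k(h)\le b_k-\Delta_i/2$.
> 2. Repeat at most $R_i$ times:
>    - Find an $h\in\mathcal H$ whose supporters in $U$ have mass at least $M_i$, by a fixed rule that depends only on $U$, the values $b_k$ and the search parts. If there is none, end the level.
>    - Offer $h$ to these supporters. Client $k$ *accepts* if the average loss of $h$ on its second block is at most $b_k-3\Delta_i/8$. In that case it sets $g_k=h$ and leaves $U$.
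>
> **Output:** each client $k$ takes as $\hat h_k$ the model among $g_1,\dots,g_p$ with the least loss on its selection part.

## 5 Data interpolation

By Corollary 2, any group of related clients with enough data contains a member whose cluster model is good. A target need not identify the group. It only has to choose among $p$ models, at a cost logarithmic in $p$.

Following Hanneke and Kpotufe (2022), say that client $j$ has *transfer exponent* $\rho>0$ to client $k$, with constant $\kappa>0$, if $\mathcal E_k(h)\le\kappa\,\mathcal E_j(h)^{1/\rho}$ for all $h\in\mathcal H$. This can hold even when $\operatorname{disc}(j,k)$ is large.

**Theorem 3 (Appendix C).** *With probability at least $1-\delta$, the following hold for every client $k$.*

*(a) For every probability vector $\alpha$,*
$$\mathcal E_k(\hat h_k)\le C\Bigg[\sum_j\alpha_j\Big(\operatorname{disc}(j,k)+\sqrt{\frac{\Lambda}{m_j}}\Big)+\sqrt{d\sum_j\frac{\alpha_j^2}{m_j}}+\sqrt{\frac\Lambda{m_k}}\Bigg].$$
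*In particular, if every client has $n$ examples, then $\mathcal E_k(\hat h_k)\le C(B_k+\sqrt{\Lambda/n})$.*

*(b) Let $S$ be any nonempty set of clients that share a minimizer and have transfer exponents $\rho_j$ to $k$, with constant $\kappa$. Let $\bar\rho=\sum_{j\in S}m_j\rho_j/m(S)$. Then*
$$\mathcal E_k(\hat h_k)\le\kappa\,\varepsilon(S)^{1/\bar\rho}+4\sqrt{\Lambda/m_k}.$$

For example, suppose that client $k$ has at least $d$ exact copies hidden among arbitrary other clients. Then $O(\Lambda/\epsilon^2)$ examples per client give it excess risk $\epsilon$. The bounds of Section 2.3 need at least order $\sqrt d/\epsilon^2$.

The first term of (b) is the oracle rate of Hanneke and Kpotufe without a noise condition, with $d+|S|\Lambda$ in place of $d$. Their model requires *all* clients to share a minimizer. In that case a bound of this form also follows by intersecting confidence sets over all groups. Here the clients outside $S$ are arbitrary, and that intersection may be empty.

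## 6 Minimax rates

In this section $m_k=n$ for all $k$. When the helpful clients are numerous, the term $\ln p$ can be reduced.

**Theorem 4 (Appendix D.1).** *A variant of HypOffer, which is given neither $r$ nor $t$, has the following property. Fix a client $k$, and suppose that at least $t\ge1$ clients, $k$ included, are within discrepancy $r$ of $k$. Then, with probability at least $1-\delta$,*
$$\mathcal E_k(\hat h_k)\le C\min\Bigg\{\sqrt{\frac{d+\ln(e/\delta)}n},\ \ r+\sqrt{\frac{d/t+\ln\frac{ep}{t\delta}}n}\Bigg\}.$$

Define the *minimax rate* of a family of instances as the infimum of all $\epsilon$ for which some learner has $\Pr(\mathcal E_1>\epsilon)\le1/10$ on every instance. The learner may know the family, use randomness, and output classifiers outside $\mathcal H$.

**Theorem 5 (Appendix D.2).** *Let $\mathcal H$ be any binary class of VC dimension $d\ge1$, with the zero-one loss. The following rates are exact up to absolute constants.*

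*(a) Let $1\le t\le p/2$ and $r\in[0,1]$. If at least $t$ clients, client 1 included, are within discrepancy $r$ of client 1, the minimax rate is*
$$\min\Big\{1,\ \sqrt{\frac dn},\ r+\sqrt{\frac d{tn}}+\sqrt{\frac{\ln(p/t)}n}\Big\}.$$

*(b) Let $p\ge2$, $1\le t\le p^{1/3}$ and $\rho\ge1$. Suppose that at least $t$ other clients share a common minimizer with client 1 and have transfer exponent $\rho$ to it, with constant $1$. The minimax rate is*
$$\min\Big\{1,\ \sqrt{\frac dn},\ \Big(\frac{d/t+\ln p}{n}\Big)^{1/(2\rho)}\Big\}.$$
*This holds whether the remaining clients are arbitrary or must also share the minimizer.*

For large $p$, take $r=0$, $t=\lceil\sqrt p\rceil$, $\ln p\le d\le\sqrt p$ and $n\ge\ln p$ in (a). Then $B_1\le1/\sqrt n$, while the minimax rate has order $\sqrt{(\ln p)/n}$. Hence the additive term of Theorem 3(a) cannot be reduced in general.

## 7 Conclusion

We showed that not knowing which clients are similar costs a term that is logarithmic in the number of clients and independent of the hypothesis class. We also determined the resulting minimax rate. Three questions remain: fast rates under noise conditions, the range $t>p^{1/3}$ in Theorem 5(b), and the rates attainable in polynomial time.

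## Appendix A. Related works

### A.1 Learning from multiple sources

Even et al. (2022) study optimal personalization rates in terms of the distances between clients. Mansour et al. (2021) compete with a stronger oracle than (2), for which only a *mixture* of sources needs to be close to the target. They show that a price of order $\sqrt{p/n}$ is then necessary. Their lower bound does not apply to the pairwise oracle (2).

Hanneke and Xu (2026) extend the impossibility theorem of Hanneke and Kpotufe (2022) to large samples per task, and raise the question of optimal adaptive rates. Theorem 5(b) answers it for a sparse set of informative sources in the absence of a noise condition.

Producing a short list and choosing from it with trusted data is the semi-verified approach of Charikar et al. (2017). For data in batches, Jain and Orlitsky (2020) treat VC classes when most batches are good, and Das et al. (2023) treat linear regression when few are. These works allow adversarial samples. We require each client's sample to be i.i.d., but allow any class and any number of helpful clients.

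### A.2 Guarantees for groups

Sharing a few hypotheses among many tasks was also studied by Crammer and Mansour (2012). The closest predecessor of Corollary 2 is Christiano (2016), who bounds the regret of every subset of users in online prediction with finitely many experts. Theorem 1 is a high-probability statement for infinite classes. It outputs members of $\mathcal H$ and has no logarithmic factor in the sample sizes or on $d$.

Several steps of HypOffer have earlier sources. Removing clients once they are served is used in realizable and nearly realizable collaborative learning (Blum et al., 2017; Qiao, 2018; Deng and Qiao, 2024). There a client can test whether its error is small. Our clients cannot estimate their own optimal loss, which is why we use levels of decreasing $\Delta_i$. Repeatedly improving a model on a group appears in Tosh and Hsu (2022) and Globus-Harris et al. (2022). Lemma 7 is a holdout-reuse argument of the kind in Blum and Hardt (2015) and Dwork et al. (2015).

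## Appendix B. Supplementary material for clustering

### B.1 Two lemmas

Both lemmas allow general parameters $I_k$, $M_i>0$ and $R_i$. Fix a level $i$ and an active client $k$.

- Client $k$ is *accurate at $h$* if $|\widehat{\mathcal L}_k(h)-\mathcal L_k(h)|\le\Delta_i/16$.
- Client $k$ is *misled* if one of its block averages at this level differs from the corresponding true loss by more than $\Delta_i/16$. This refers to $b_k$ and to its checks of the offers it receives.
- The level is *regular* if, for every $h$, the active clients that are not accurate at $h$ have mass at most $M_i/4$.

Let $g_k^{(i)}$ be the model of client $k$ after levels $0,\dots,i-1$, and define
$$N_i(h)=\big\{k:\ I_k\ge i,\ \ \mathcal L_k(g_k^{(i)})>\mathcal L_k(h)+\Delta_i\big\}.$$

**Lemma 6.** *Suppose that every level $i$ is regular, that its misled clients have mass at most $M_i/4$, and that $R_i\ge\min\{p,2m/M_i\}$. Then $m(N_i(h))\le2\sum_{j<i}M_j$ for all $h$ and $i$.*

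*Proof.* Fix a level and write $\Delta=\Delta_i$. An active client $k$ that is not misled has three properties.

1. If $k$ is offered $h$ and is accurate at $h$, it accepts. Indeed, its block average is at most $\widehat{\mathcal L}_k(h)+\Delta/8\le b_k-3\Delta/8$.
2. If $k$ accepts $h$, then $\mathcal L_k(h)\le b_k-3\Delta/8+\Delta/16\le\mathcal L_k(g_k^{(i)})-\Delta/4$.
3. If $\mathcal L_k(g_k^{(i)})>\mathcal L_k(h)+3\Delta/4$ and $k$ is accurate at $h$, then $\widehat{\mathcal L}_k(h)\le b_k-5\Delta/8$, so $k$ supports $h$.

By property 1, each offer removes from $U$ a nonempty set of mass at least $M_i/2$. If $R_i$ offers are made, $U$ is therefore empty. So however the level ends, every $h$ then has supporters of mass less than $M_i$ in $U$.

Let $k\in N_{i+1}(h)\setminus N_i(h)$ be a client that is not misled. It began the level with loss at most $\mathcal L_k(h)+\Delta$ and ended with loss above $\mathcal L_k(h)+3\Delta/4$. By property 2, it accepted nothing and is still in $U$. By property 3, it supports $h$ or is not accurate at $h$. Adding the masses of the misled, inaccurate and supporting clients gives
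$$m(N_{i+1}(h))\le m(N_i(h))+M_i/4+M_i/4+M_i.$$
Since $\Delta_0=1$, the set $N_0(h)$ is empty, and the lemma follows. ∎

**Lemma 7.** *Suppose that $I_k\ge1$ and $m_k\Delta_{I_k-1}^2\ge A\lambda$ for some $\lambda\ge1$. Then client $k$ is misled at level $i=I_k-1-s$ with probability at most*
$$2(R_i+1)\exp\big(-16\lambda(4/3)^s\big).$$

*Proof.* The model $g_k^{(i)}$ is independent of the first block, so Hoeffding's inequality applies to $b_k$.

Now condition on all data except the second block of client $k$ at level $i$. Consider the run in which $k$ refuses every offer at this level. That run does not use the block, so it determines a fixed list of at most $R_i$ offers. The actual run makes the same offers up to and including the first one that $k$ accepts. After that, $k$ receives no offers at this level. Thus every hypothesis checked on the block belongs to the fixed list.

By Hoeffding's inequality and a union bound, the probability of being misled is at most $2(R_i+1)\exp(-v_{k,i}\Delta_i^2/128)$. Moreover,
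$$\frac{m_k}{24}(3/4)^s\Delta_i^2=\frac{m_k\Delta_{I_k-1}^2}{24}(4/3)^s\ge\frac{A\lambda}{24}(4/3)^s.$$
Since $\Delta_i\le1$, the number rounded down in $v_{k,i}$ is at least one, and rounding loses at most a factor of two. Finally, $A/(48\cdot128)\ge16$. ∎

### B.2 Proof of Theorem 1

Apply Lemma 7 with $\lambda=\Lambda$, using $(4/3)^s\ge1+s/3$. The probability that any client is ever misled is at most
$$4p^2\sum_{s\ge0}e^{-16\Lambda(1+s/3)}\le\delta/4.$$

Regularity follows from a union bound over memberships, as in Mansour et al. (2020). For each nonempty $S\subseteq[p]$, apply (1) to the pooled search parts of $S$ with $u=3|S|\Lambda$. The total failure probability is at most $(1+e^{-3\Lambda})^p-1\le\delta/4$. Otherwise, for all $S$ and $h$,
$$\Big|\sum_{k\in S}\frac{m_k}{m(S)}\big(\widehat{\mathcal L}_k(h)-\mathcal L_k(h)\big)\Big|\le c_0\sqrt{\frac{3(d+3|S|\Lambda)}{m(S)}}.\tag{3}$$

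Fix $i$ and $h$. Let $S$ consist of the active clients with $\widehat{\mathcal L}_k(h)-\mathcal L_k(h)>\Delta_i/16$. Since they are active, $|S|\Lambda\le m(S)\Delta_i^2/A$. If $S$ is nonempty, (3) gives
$$m(S)\Delta_i^2\le768c_0^2(d+3|S|\Lambda)\le768c_0^2d+\tfrac12m(S)\Delta_i^2.$$
Hence $m(S)\le1536c_0^2d/\Delta_i^2\le M_i/8$. The same holds for deviations of the other sign, so every level is regular.

Both events hold with probability at least $1-\delta/2$, and then Lemma 6 applies. Also, no client's loss ever increases, by property 2 in its proof.

The theorem is trivial for $\Delta\ge1$. Otherwise, choose $i\ge1$ with $\Delta_i\le\Delta<\Delta_{i-1}$. Every client in the set of the theorem is active at level $i-1$ and belongs to $N_i(h)$. The mass of that set is therefore at most
$$2\sum_{j<i}M_j\le\frac{32}{7}\cdot\frac{Ad}{\Delta_{i-1}^2}\le\frac{5Ad}{\Delta^2}.\qquad∎$$

### B.3 Proof of Corollary 2

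Let $z_k=(\mathcal L_k(g_k)-\mathcal L_k(h))_+$. Separating the clients with $m_k<A\Lambda/\Delta^2$ and applying Theorem 1 to the others,
$$\sum_{k\in S}m_kz_k=\int_0^\infty m(\{k\in S:z_k>\Delta\})\,d\Delta\le\sum_{k\in S}\sqrt{A\Lambda m_k}+\int_0^\infty\min\Big\{m(S),\frac{5Ad}{\Delta^2}\Big\}\,d\Delta.$$
The first term is at most $\sqrt{A\Lambda|S|\,m(S)}$ by the Cauchy–Schwarz inequality. The second equals $2\sqrt{5Ad\,m(S)}$. Divide by $m(S)$. ∎

## Appendix C. Supplementary material for data interpolation

We prove Theorem 3. The models $g_j$ are independent of the selection parts. By Hoeffding's inequality and a union bound over the $p^2$ pairs $(j,k)$, with probability at least $1-\delta/2$, every $k$ satisfies
$$\mathcal E_k(\hat h_k)\le\min_j\mathcal E_k(g_j)+4\sqrt{\Lambda/m_k}.\tag{4}$$
Assume this event and that of Theorem 1.

**(a)** Let $a_j=\operatorname{disc}(j,k)+\sqrt{\Lambda/m_j}$, $\bar a=\sum_j\alpha_ja_j$ and $S=\{j:a_j\le2\bar a\}$. By the Markov and Cauchy–Schwarz inequalities,
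$$\frac14\le\Big(\sum_{j\in S}\alpha_j\Big)^2\le m(S)\sum_j\frac{\alpha_j^2}{m_j}.$$
Also $|S|\Lambda/m(S)\le\max_{j\in S}\Lambda/m_j\le4\bar a^2$. Hence
$$\varepsilon(S)\le C\Big(\bar a+\sqrt{d\textstyle\sum_j\alpha_j^2/m_j}\Big).$$
By Corollary 2 with $h=h_k^*$, some $j\in S$ satisfies $\mathcal L_j(g_j)\le\mathcal L_j(h_k^*)+\varepsilon(S)$. For this client,
$$\mathcal E_k(g_j)\le\varepsilon(S)+2\operatorname{disc}(j,k)\le\varepsilon(S)+4\bar a.$$
Now apply (4).

**(b)** Let $z=\min_j\mathcal E_k(g_j)/\kappa$. By (4), we may assume that $z>0$. For $j\in S$, the transfer condition gives $\mathcal E_j(g_j)\ge z^{\rho_j}$. By convexity of $\rho\mapsto z^\rho$, and Corollary 2 applied to the common minimizer,
$$z^{\bar\rho}\le\sum_{j\in S}\frac{m_j}{m(S)}z^{\rho_j}\le\varepsilon(S).$$
Again apply (4). ∎

## Appendix D. Supplementary material for minimax rates

### D.1 Proof of Theorem 4

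**A run for a given $t$.** Let $\Lambda_t=\ln\frac{ep}{t\delta}$ and $\epsilon_t^2=A(d/t+\Lambda_t)/n$. Give every client $I=\#\{i\ge0:\Delta_i\ge\epsilon_t\}$ levels. For level $i=I-1-s$, write $w=(4/3)^s$ and set
$$M_i=\frac{nt}{16w},\qquad R_i=\lceil2m/M_i\rceil=\lceil32wp/t\rceil.$$
Note that $\Delta_i\ge w\epsilon_t$. We check the hypotheses of Lemma 6.

Let $\tau=\lceil t/(128w)\rceil$. If the level is not regular, then for some $h$ there are $\tau$ clients whose deviations at $h$ have the same sign and exceed $\Delta_i/16$ in size. Apply (1) to every set of $\tau$ clients, with $u=\tau\ln(ep/\tau)+\Lambda_t+s+3$. There are at most $(ep/\tau)^\tau$ such sets, so the failure probability is at most $\delta e^{-s-4}$. We have
$$\frac{d+u}\tau\le\frac{128wd}t+2\Lambda_t+\ln(128w)+s+3\le128w\Big(\frac dt+\Lambda_t\Big).$$
Outside the failure event, every pooled deviation is thus at most $c_0\sqrt{384w/A}\,\epsilon_t\le\Delta_i/16$, and the level is regular.

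By Lemma 7 with $\lambda=\Lambda_t$, each client is misled with probability at most $68w(p/t)e^{-16\Lambda_tw}$. By Markov's inequality, the misled clients have mass above $M_i/4$ with probability at most
$$4352\,w^2(p/t)^2e^{-16\Lambda_tw}\le4352\,\delta e^{-12w}\le0.03\,\delta e^{-4s}.$$

These failure probabilities sum over $s$ to less than $\delta/4$. Also $2\sum_iM_i\le nt/2$ and $\Delta_I<\epsilon_t$. By Lemma 6, with probability at least $1-\delta/4$,
$$\text{for every }h,\text{ at most }t/2\text{ clients }j\text{ have }\mathcal L_j(g_j)>\mathcal L_j(h)+\epsilon_t.\tag{5}$$

**The variant.** Perform this run separately for every power of two $t\le p$, on the same search and checking parts. From run $t$, form a list $F_t$ of the models of $\lceil(2p/t)\ln(4/\delta)\rceil$ clients drawn uniformly with replacement. Client $k$ adds the empirical risk minimizer of its own search part to its copy of the list with the largest $t$. It then minimizes, over all $t$ and $g\in F_t$, the selection loss of $g$ plus $3\sqrt{\Lambda_t/n}$.

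We have $|F_t|\le4e^{\Lambda_t}$. By Hoeffding's inequality, every selection loss is within the corresponding penalty of the true loss, except with probability at most $\sum_t8e^{-5\Lambda_t}\le\delta/4$. On this event,
$$\mathcal E_k(\hat h_k)\le\min_t\min_{g\in F_t}\Big(\mathcal E_k(g)+6\sqrt{\Lambda_t/n}\Big).\tag{6}$$

Now let $r,t$ be as in the theorem. Rounding $t$ down to a power of two changes only constants. By (5) with $h=h_k^*$, at least $t/2$ of the clients within discrepancy $r$ of $k$ satisfy $\mathcal E_k(g_j)\le\epsilon_t+2r$. The list $F_t$ misses all of them with probability at most $\delta/4$. So (6) gives the second bound.

By (1), the local minimizer has excess risk at most $C\sqrt{(d+\ln(e/\delta))/n}$, except with probability $\delta/4$. Its list has $\Lambda_t\le\ln(2e/\delta)$, so (6) gives the first bound. The four failure probabilities sum to at most $\delta$. ∎

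### D.2 Proof of Theorem 5

The upper bound in (a) is Theorem 4. The upper bound in (b) follows by using either Theorem 3(b) or local empirical risk minimization, whichever has the smaller bound.

For the lower bounds, let $x_1,\dots,x_d$ be shattered by $\mathcal H$. For $\sigma\in\{\pm1\}^d$ and $0\le\epsilon\le1/2$, let $Q_{\sigma,\epsilon}$ draw $x_a$ uniformly and give it label $\sigma_a$ with probability $(1+\epsilon)/2$. Write $Q_0$ for the case $\epsilon=0$, under which every hypothesis is optimal. We use three facts.

- Under $Q_{\sigma,\epsilon}$, a classifier that disagrees with $\sigma$ on a fraction $z$ of the points has excess risk $\epsilon z$.
- The discrepancy between $Q_{\sigma,\epsilon}$ and $Q_0$ is $\epsilon/2$.
- If $\sigma$ and $\sigma'$ are *neighbors*, differing in one coordinate, then $\mathrm{KL}(Q_{\sigma,\epsilon}\|Q_{\sigma',\epsilon})=\frac\epsilon d\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2/d$.

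In each construction, client 1 has distribution $Q_{\sigma,\epsilon}$ with $\sigma$ uniform. We verify that the laws of all the data under any two neighbors have KL divergence at most $1/2$. Assouad's argument then applies. By Pinsker's inequality, every learner errs on each coordinate with probability at least $1/4$. Thus $\mathbb Ez\ge1/4$, and
$$\Pr(\mathcal E_1>\epsilon/8)\ge1/7.\tag{7}$$

**(a)** We use one construction for each term.

1. For $r>0$, give all other clients $Q_0$ and take $\epsilon=\frac14\min\{r,\sqrt{d/n}\}$. All clients are within discrepancy $r$ of client 1. The divergence is at most $3n\epsilon^2/d\le1/2$.
2. Give clients $1,\dots,t$ the distribution $Q_{\sigma,\epsilon}$ and the rest $Q_0$. Take $\epsilon=\frac14\min\{1,\sqrt{d/(tn)}\}$. The divergence is at most $3tn\epsilon^2/d\le1/2$.
3. Use only $d'=\min\{d,\lfloor\log_2(p/t)\rfloor\}\ge1$ of the points, and take $\epsilon=\frac14\min\{1,\sqrt{d'/n}\}$. For every $\sigma'\in\{\pm1\}^{d'}$, give $t-1$ other clients the distribution $Q_{\sigma',\epsilon}$. This uses $2^{d'}(t-1)\le p-1$ clients, and the rest receive $Q_0$. Client 1 has $t-1$ exact copies whatever $\sigma$ is. The other clients' data do not depend on $\sigma$, so the divergence is at most $3n\epsilon^2/d'\le1/2$.

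The largest of the three values of $\epsilon$ is at least a constant times the claimed rate.

**(b)** Let $\gamma=\epsilon^\rho$. Each client other than client 1 is either *helpful*, with distribution $Q_{\sigma,\gamma}$, or has distribution $Q_0$. All clients share a minimizer. Helpful clients have transfer exponent $\rho$ with constant $1$, because $(\epsilon z)^\rho\le\gamma z$ for $z\in[0,1]$.

First make $t$ fixed clients helpful, and take
$$\epsilon=\tfrac14\min\big\{1,\ \sqrt{d/n},\ (d/(tn))^{1/(2\rho)}\big\}.$$
The divergence is at most $3(n\epsilon^2+tn\gamma^2)/d\le1/2$, which gives the term $d/t$. This suffices when $p$ is below any fixed absolute constant, since then $\ln p\le Cd/t$.

For large $p$, make each other client helpful independently with probability $\theta=p^{-3/5}\le1/2$, and take
$$\epsilon=\tfrac14\min\big\{1,\ \sqrt{d/n},\ ((\ln p)/n)^{1/(2\rho)}\big\}.$$
Then $n\gamma^2\le(\ln p)/16$. Given $\sigma$, the samples of these clients are independent, each with law $\Pi_\sigma=(1-\theta)Q_0^n+\theta Q_{\sigma,\gamma}^n$.

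Let $f_\sigma$ be the density of $Q_{\sigma,\gamma}^n$ with respect to $Q_0^n$. A single example $(x_a,y)$ has density $1+\gamma y\sigma_a$, so
$$\mathbb E_{Q_0^n}[f_\sigma f_{\sigma'}]=\big(1+\gamma^2\langle\sigma,\sigma'\rangle/d\big)^n.$$
For neighbors, bounding the KL divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\Pi_\sigma\|\Pi_{\sigma'})\le2\theta^2\,\mathbb E_{Q_0^n}(f_\sigma-f_{\sigma'})^2=4\theta^2\Big[(1+\gamma^2)^n-\Big(1+\gamma^2-\frac{2\gamma^2}d\Big)^n\Big]\le8\theta^2n\gamma^2e^{n\gamma^2}.$$
The divergence of all the data is therefore at most $\frac3{16}+\frac12p^{-1/5+1/16}\ln p$. This is below $1/2$ for large $p$, so (7) holds.

The number of helpful clients is binomial with mean at least $p^{2/5}/2$. For large $p$, it is at least $p^{1/3}\ge t$ with probability at least $0.99$. Hence on some instance of the family, the learner has excess risk above $\epsilon/8$ with probability at least $1/7-0.01>1/10$. This gives the term $\ln p$ and completes the proof. ∎
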